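# Structural Bisimulations Characterize Preferential Semantics among Additive First-Order Conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A notion of bisimulation is *structural* if, atoms aside, it is given by first-order conditions on frames. We ask which operators have a structural bisimulation that captures infinitary modal equivalence. We study first-order definable operators over an elementary class of structures closed under disjoint unions, and assume that they are *additive*, i.e. evaluated componentwise on such unions. An additive conditional satisfying Identity, Right Weakening, And and Or has such a bisimulation iff it minimizes a first-order definable preference relation on copies of states. Under Cautious Monotony, this relation can be taken to be a well-founded partial order. There are parallel characterizations of Kripke and neighbourhood semantics. An existentially additive operator without an ∃∀ definition cannot be given such a bisimulation by adding further first-order operators. Without additivity, the existence of a structural bisimulation can be independent of ZFC.

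## 1 Introduction

Bisimulation for Kripke models is defined by a few first-order conditions on the accessibility relations. These mention neither formulas nor sets of states, and yet they capture exactly what the infinitary modal language can distinguish [3]. Many operators of epistemic logic have truth conditions with several quantifiers, and for these the matter is much less clear. In his study of epistemic plausibility models, Demey [8] found that the obvious bisimulation for conditional belief quantifies over all formulas. He asked for a *structural* replacement, and obtained two by constraining the models and, in one case, adding a modality. He presented this as an instance of a wider gap: the model theory of operators with more than one quantifier had been neglected.

Later work has supplied many definitions. Andersen et al. [1] treat locally connected plausibility models, and Baltag and Cinà [2] treat conditionals given by selection functions. General notions that quantify over sets of states appear in [9, 12, 13]. The closest result to ours is due to Ding and Yang [9], who show by a Löwenheim–Skolem argument that their bisimulation for the modality $\Diamond\Box\Diamond$ is not first-order definable. This leaves open the question behind Demey's: *which operators have a structural bisimulation at all?*

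We answer this question for normal, monotone and conditional operators, under two assumptions. The operator must be first-order definable over an elementary class closed under disjoint unions, and it must be additive. Conditional belief over arbitrary preorders is of this kind. For such conditionals, a structural bisimulation exists exactly when the conditional is minimization of a definable preference relation. So plausibility-style semantics, which looked like the obstacle, is the only semantics in this class that permits a structural bisimulation. The classical representation theorems [15, 19] derive a preference relation from logical postulates, with no control over its definability. Our theorem says that a structural bisimulation is precisely what is needed to make it definable.

Section 2 sets up the framework. Section 3 states the characterization and proves its easy direction. Section 4 shows that adding modalities never helps an existentially additive operator that lacks an ∃∀ definition. This applies to the dual of the Lewis–Burgess conditional over arbitrary preorders. Section 5 completes the characterization. Section 6 gives a non-additive operator for which the question is independent of ZFC.

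## 2 Generalized plausibility models

A plausibility model equips each state with an ordering of its epistemic equivalence class. We allow any first-order structure in place of this ordering, and work with one agent.

Fix a countable relational vocabulary $\tau$, a first-order $\tau$-theory $T$, and the class $\mathcal K$ of its non-empty models. Structures and their domains are denoted by the same letter. The set $Prop$ of proposition letters is countably infinite.

**Definition 1.** A *frame* is a tuple $\langle W,\sim,\{A_w\}_{w\in W}\rangle$, where $\sim$ is an equivalence relation on $W$ and $A_w\in\mathcal K$ has domain $[w]_\sim$. A *model* is a frame with a valuation $V:Prop\to\wp(W)$. It is *uniform* if $w\sim v$ implies $A_w=A_v$.

We regard a frame as a first-order structure by giving each symbol of $\tau$ an extra argument for $w$. The frames then form an elementary class.

**Definition 2.** An *operator* is a first-order formula $\theta(x;P_1,\dots,P_n)$ over $\tau$ and unary predicates $P_i$. It is interpreted by
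$$\mathbb M,w\models\theta(\varphi_1,\dots,\varphi_n)\quad\text{iff}\quad A_w\models\theta\big(w;[\![\varphi_1]\!]\cap[w],\dots,[\![\varphi_n]\!]\cap[w]\big).$$
For a set $\Lambda$ of operators, $\mathcal L(K,\Lambda)$ is the modal language with these operators and the box $K$ of $\sim$. Allowing arbitrary conjunctions gives $\mathcal L_\infty(K,\Lambda)$.

A *sum* is a disjoint union of a non-empty family of structures.

**Definition 3.** Let $\mathcal K$ be closed under sums, and let $\theta$ be an operator without the free variable $x$. It is *∃-additive* if it holds of given subsets of a sum iff it holds of their restrictions to some summand. It is *∀-additive* if $\neg\theta$ is ∃-additive.

Whenever we call an operator additive, closure of $\mathcal K$ under sums is understood. Filters may be improper unless we say otherwise.

**Definition 4.** The following conditions on operators without $x$ are required in every $M\in\mathcal K$.

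- $\theta(P)$ is *monotone* if the sets satisfying it are closed under supersets. It is *normal* if they form a filter.
- A binary operator, written $C\Rightarrow E$, is a *conditional* if each $\{E\mid C\Rightarrow E\}$ is a filter containing $C$ (Identity, Right Weakening, And), and $C\Rightarrow E$, $C'\Rightarrow E$ imply $C\cup C'\Rightarrow E$ (Or).
- A conditional satisfies *Cautious Monotony* if $C\Rightarrow E$ and $C\Rightarrow E'$ imply $C\cap E\Rightarrow E'$.

For a conditional, put $f(C):=\{y\in M\mid C\not\Rightarrow M\setminus\{y\}\}$. This is the intersection of the filter belonging to $C$, so $f(C)\subseteq C$. The *limit assumption* says that $C\Rightarrow E$ iff $f(C)\subseteq E$. It holds in every finite structure.

**Fact 5.** If $y\in C\subseteq C'$ and $y\in f(C')$, then $y\in f(C)$.

*Proof.* We have $C'\setminus C\Rightarrow M\setminus\{y\}$. If also $C\Rightarrow M\setminus\{y\}$, then Or gives $C'\Rightarrow M\setminus\{y\}$. □

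**Definition 6.** In each clause, the same $\tau$-formulas must work for all $M\in\mathcal K$.

- $\theta(P)$ has a *Kripke semantics* if it is equivalent to some $\forall z(\kappa(z)\to Pz)$.
- $\theta(P)$ has a *neighbourhood semantics* if it is equivalent to some $\exists\bar b\,(\gamma(\bar b)\wedge\forall z(\rho(\bar b,z)\to Pz))$. The sets $\rho(\bar b,M)$ with $\gamma(\bar b)$ are its *neighbourhoods*.
- A conditional has a *preferential semantics* if there are formulas defining a set $S\subseteq M^k$ and a relation $\lhd$ on $S$ with the following property. Call $s\in S$ a *copy* of its first coordinate $s_1$. Call it *$C$-minimal* if $s_1\in C$ and no $t\lhd s$ has $t_1\in C$. Then $C\Rightarrow E$ iff $s_1\in E$ for every $C$-minimal $s$.
- A *plausibility semantics* is a preferential semantics in which $\lhd$ is always a well-founded strict partial order.

Copies of states are a standard feature of preferential models [15, 19].

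**Example 7.** The following conditionals are ∀-additive.

1. *Conditional belief*, over all preorders: every minimal element of $C$ lies in $E$. The models of [8] are those whose preorders are well-founded, once each order is restricted to the relevant equivalence class.
2. The *Lewis–Burgess conditional* [6, 17], over all preorders: for every $u\in C$ there is $v\le u$ in $C$ such that every $z\le v$ in $C$ lies in $E$.
3. *Joint defeat*, over all ternary relations $R$: every $y\in C$ for which there are no $u,v\in C$ with $R(y,u,v)$ lies in $E$.

Every conditional, over any elementary class, also has a ∀-additive *group version*. Form sums, mark the summands by a new equivalence relation, and require the conditional to hold in each summand. The group version has a preferential semantics iff the original does.

Besides compactness and Löwenheim–Skolem, we use three classical results.

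- *Craig interpolation*, in many-sorted form: an interpolant can be chosen in the common sorts and symbols [10].
- Its consequence, *Robinson's theorem*: two consistent theories that contain the same complete theory in their common vocabulary are jointly consistent.
- Sums of pairwise elementarily equivalent structures are elementarily equivalent, also when one summand has a distinguished point [11].

## 3 Structural bisimulations

Demey asks that a bisimulation make sense for frames once the atoms clause is dropped. Since our main results concern necessity, we formalize this generously.

**Definition 8.** A *structural notion* is a first-order theory $\beta$ about two frames and a relation $Z$ between them. It may use further sorts and symbols. A relation $Z$ between two models is a *$\beta$-bisimulation* if related states agree on all atoms, and the two frames together with $Z$ can be expanded to a model of $\beta$. Relative to $\Lambda$, the notion is

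- *sound* if states related by a $\beta$-bisimulation are always $\mathcal L(K,\Lambda)$-equivalent;
- *exact* if it is sound and any two $\mathcal L_\infty(K,\Lambda)$-equivalent states are related by some $\beta$-bisimulation;
- *finitely exact* if it is sound and the latter condition holds for finite models.

We say that $\Lambda$ *has a structural bisimulation* if it has an exact structural notion.

Finite exactness asks only for soundness on all models and a Hennessy–Milner theorem on finite ones. We can now state the characterization.

**Theorem 9.** Let $\mathcal K$ be elementary and closed under sums.

1. A ∀-additive normal operator has a structural bisimulation iff it has a Kripke semantics.
2. An ∃-additive monotone operator has a structural bisimulation iff it has a neighbourhood semantics.
3. A ∀-additive conditional has a structural bisimulation iff it has a preferential semantics.
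4. A ∀-additive conditional satisfying Cautious Monotony has a structural bisimulation iff it has a plausibility semantics.

**Theorem 10.** If an operator as in part 2 or 3 of Theorem 9 has a finitely exact structural notion, then it has the corresponding semantics over the finite members of $\mathcal K$.

Sufficiency needs no additivity and follows familiar patterns. The clause for neighbourhoods is the standard one [18]. The clause for preferences is in the style of the bisimulations for Until [16]; related similarity notions for preferential models are studied in [20].

**Theorem 11.** An operator with a Kripke, neighbourhood or preferential semantics has a structural bisimulation.

*Proof.* A Kripke semantics is a neighbourhood semantics with one neighbourhood. In the other two cases, take the usual zig and zag clauses for $\sim$. Add the appropriate clause below, and its mirror image, for all $wZw'$.

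- (N) For every neighbourhood $D$ in $A_w$ there is a neighbourhood $D'$ in $A_{w'}$ with $D'\subseteq Z[D]$.
- (P) For every copy $s$ in $A_w$, one of the following holds:
  - there are $t\lhd s$ and $v'$ with $s_1Zv'$ and $t_1Zv'$;
  - there is a copy $s'$ in $A_{w'}$ with $s_1Zs'_1$ such that every $t'\lhd s'$ has some $t\lhd s$ with $t_1Zt'_1$.

Call $C\subseteq W$ and $C'\subseteq W'$ *coherent* if $vZv'$ implies $v\in C\Leftrightarrow v'\in C'$. For soundness, we show by induction that the truth sets of each formula are coherent. The step for (N) is immediate. For (P), let $C,C'$ be coherent and let $s$ be $C$-minimal. The first alternative would put $t_1$ in $C$, so the second holds. The resulting $s'$ is $C'$-minimal, and $s_1Zs'_1$. Together with the mirror image, this gives the step.

For exactness, let $Z$ be $\mathcal L_\infty$-equivalence. For each $D\subseteq W$ there is an infinitary formula $\chi_D$ that holds, in the two models, exactly at the states equivalent to a member of $D$. The clauses for $\sim$ follow by transferring $\neg K\neg\chi_{\{v\}}$ from $w$ to $w'$. Clause (N) follows by transferring $\theta(\chi_D)$.

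For (P), put $D:=\{t_1\mid t\lhd s\}$. If $s_1$ is equivalent to a member of $D$, the first alternative holds. Otherwise $s$ shows that $\neg\chi_D\Rightarrow\neg\chi_{\{s_1\}}$ fails at $w$. It then fails at $w'$, and a copy witnessing this is the required $s'$. The mirror images are symmetric. □

On well-founded preorders the first alternative of (P) can be dropped. In the exactness argument, replace $s$ by a minimal state among the equivalent ones at or below it.

All our necessity proofs use the following construction.

**Definition 12.** A *labelled pair* is a many-sorted structure containing $A,B\in\mathcal K$, a set $X$ of labels, and maps $g:A\to X$ and $h:B\to X$ with the same range. It may have further sorts and relations. It is *$\Lambda$-balanced* if, for each $\xi$ in that range, there are $a_\xi\in A$ and $b_\xi\in B$ labelled $\xi$ such that
$$A\models\theta(a_\xi;g^{-1}\bar Y)\iff B\models\theta(b_\xi;h^{-1}\bar Y)$$
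for all $\theta\in\Lambda$ and all tuples $\bar Y$ of subsets of $X$.

For operators without $x$, the points $a_\xi,b_\xi$ play no role. Balance quantifies over sets, but a structural bisimulation makes it behave like a first-order property.

**Lemma 13.** Let $\mathcal C$ be a class of $\Lambda$-balanced pairs in a common vocabulary. Suppose that either

- $\Lambda$ has an exact notion, and $|X|\le2^{\aleph_0}$ throughout $\mathcal C$; or
- $\Lambda$ has a finitely exact notion, and all members of $\mathcal C$ are finite.

Then every model of $\mathrm{Th}(\mathcal C)$ is $\{\theta\}$-balanced, for each $\theta\in\Lambda$ without $x$.

*Proof.* Let $\beta$ be the given notion and let $\mathcal P\in\mathcal C$. Fix an injection $\nu:X\to\wp(Prop)$. Make $A$ into a model with a single $\sim$-class, in which the atoms true at $w$ are those in $\nu(g(w))$. Let $A_w$ be the image of $A$ under the permutation exchanging $w$ and $a_{g(w)}$. This permutation preserves labels, so
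$$A_w\models\theta(w;g^{-1}\bar Y)\iff A\models\theta(a_{g(w)};g^{-1}\bar Y).$$
Do the same for $B$.

By induction and balance, every infinitary formula has truth sets $g^{-1}Y$ and $h^{-1}Y$ for some $Y\subseteq X$. Fix $\xi$ in the range and put $a:=a_\xi$, $b:=b_\xi$. These states are equivalent, so some $\beta$-bisimulation $Z$ relates them. By the atoms clause, $Z$ relates only states with the same label.

Expand $\mathcal P$ to $\mathcal P^+$ by adding the two frames, $a$, $b$, $Z$, and the extra structure required by $\beta$. The common theory $\Sigma$ of all these expansions contains $\beta$ and the frame axioms. It also says that $A_a=A$, $B_b=B$, $aZb$, and that $Z$ respects labels.

Suppose that $\mathcal Q\models\mathrm{Th}(\mathcal C)$ and that $\bar Y$ violates balance for $\theta$ in $\mathcal Q$. Every sentence true in $\mathcal Q$ is true in some member of $\mathcal C$, so $\Sigma\cup\mathrm{Th}(\mathcal Q)$ is consistent. By Robinson's theorem, $\Sigma\cup\mathrm{Th}(\mathcal Q,\bar Y)$ has a model. In it, interpret $p_i$ by $g^{-1}Y_i$ and $h^{-1}Y_i$, and make all other atoms false. Then $Z$ is a $\beta$-bisimulation, but $a$ and $b$ disagree on $\theta(\bar p)$. This contradicts soundness. □

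If no operator in $\Lambda$ mentions $x$, we can take $A_w=A$ throughout this proof. Theorems 9 and 10 therefore remain true when Definition 8 is restricted to uniform models.

## 4 The limits of adding modalities

One of the strategies in [8] is to enlarge the language until a structural bisimulation appears. We now give a necessary condition for this to succeed on the class of all models. It applies to additive operators of any arity, monotone or not.

Call a formula *basic* if it is a Boolean combination of atoms $P_i(v)$ and arbitrary $\tau$-formulas. An *∃∀ formula* has the form $\exists\bar y\,\forall\bar z\,\chi$ with $\chi$ basic, and ∀∃ formulas are defined dually. Thus quantifiers inside pure $\tau$-formulas are not counted.

**Theorem 14.** Let $\theta$ be ∃-additive over the elementary class $\mathcal K$. If some set $\Lambda$ of operators containing $\theta$ has a structural bisimulation, then $\theta$ is equivalent over $\mathcal K$ to an ∃∀ sentence.

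*Proof.* Suppose that $\theta$ has no such equivalent. We build a chain of length $\omega_1$. No operator will notice whether its union is added to a sum of its members, but $\theta$ will notice this in a countable elementary substructure.

*Step 1: sandwiches.* This step is the argument behind the Chang–Łoś–Suszko theorem [7]. A *colouring* is an interpretation of $\bar P$, and its restrictions are denoted by the same letter. Write $\preccurlyeq$ for elementary substructure. Write $(G,e)\preccurlyeq_1(N,e)$ if $G\preccurlyeq N$ and every formula $\forall\bar z\chi$ true in $(G,e)$, with $\chi$ basic and parameters in $G$, remains true in $(N,e)$.

Let $\Delta$ be the set of ∀∃ consequences of $T\cup\{\neg\theta\}$. We have three facts, in which all structures are countable.

(i) $T\cup\Delta\cup\{\theta\}$ has a model. Otherwise $\neg\theta$ would be equivalent to a finite conjunction of members of $\Delta$.

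(ii) Every model $(G,e)$ of $T\cup\Delta$ has a $\preccurlyeq_1$-extension satisfying $\neg\theta$. Otherwise $T\cup\{\neg\theta\}$ would refute some $\forall\bar z\chi(\bar a,\bar z)$ true in $(G,e)$. This would put $\forall\bar y\exists\bar z\neg\chi$ in $\Delta$.

(iii) If $(G,e)\preccurlyeq_1(N,e)$, then there is $(G',e')\succcurlyeq(G,e)$ with $N\preccurlyeq G'$ and $e'$ extending $e$ on $N$. Indeed, every finite part of the basic diagram of $(N,e)$ can be realized in $(G,e)$, keeping the elements of $G$ fixed.

*Step 2: the chain.* We construct a continuous elementary chain $(M_\alpha)_{\alpha<\omega_1}$ of countable members of $\mathcal K$. For each finite $s\subseteq\alpha$ we also construct a colouring $e^\alpha_s$ of $M_\alpha$ and a structure $G_s\preccurlyeq M_\alpha$, the latter independent of $\alpha$. We require:

(a) $(G_s,e^\alpha_s)\models\Delta\cup\{\theta\}$ and $(G_s,e_s^\alpha)\preccurlyeq_1(M_\alpha,e^\alpha_s)\models\neg\theta$.

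(b) For $\gamma<\alpha$, the colouring $e^\alpha_s$ restricts to $e^\gamma_{s\cap\gamma}$ on $M_\gamma$. If $s\subseteq\gamma$, then $(M_\gamma,e^\gamma_s)\preccurlyeq(M_\alpha,e^\alpha_s)$.

(c) If $\gamma=\max s$ and $t=s\setminus\{\gamma\}$, then $M_\gamma\subseteq G_s$ and $(G_t,e^\alpha_s)\preccurlyeq(G_s,e^\alpha_s)$.

Stage $0$ is given by (i) and (ii). At a limit stage, take unions. Each finite $s$ is bounded below that stage, so its colourings form an elementary chain.

At stage $\alpha+1$, consider a finite $s\subseteq\alpha$. Apply (iii) to $(G_s,e^\alpha_s)\preccurlyeq_1(M_\alpha,e^\alpha_s)$ to obtain a coloured structure $G_{s\cup\{\alpha\}}$. Apply (ii) to the result to obtain a coloured structure $N_s\models\neg\theta$.

The coloured structures $N_s$ and $(M_\alpha,e^\alpha_s)$ are countably many, and each has a $\tau$-reduct that elementarily extends $M_\alpha$. Write their elementary diagrams with separate colour predicates, sharing only the constants for $M_\alpha$. By Robinson's theorem and compactness, these diagrams have a common countable model. Its $\tau$-reduct is $M_{\alpha+1}$. The predicates from $(M_\alpha,e^\alpha_s)$ give $e^{\alpha+1}_s$, and those from $N_s$ give $e^{\alpha+1}_{s\cup\{\alpha\}}$. Conditions (a)–(c) are preserved.

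**Claim.** For every limit $\delta<\omega_1$ there is a colouring $e$ such that $(M_\delta,e)\models\theta$ and $(M_\gamma,e)\models\neg\theta$ for all $\gamma<\delta$.

To see this, take $\alpha_0<\alpha_1<\cdots$ cofinal in $\delta$, and put $s_k:=\{\alpha_j\mid j<k\}$. By (b), the colourings $e^{\alpha_k}_{s_k}$ extend one another. Let $e$ be their union. On each $M_\gamma$ with $\gamma<\delta$ it equals some $e^\gamma_s$, so $\neg\theta$ holds there by (a). By (c), the structures $(G_{s_k},e)$ form an elementary chain with union $(M_\delta,e)$. They all satisfy $\theta$, which proves the claim.

*Step 3: the labelled pair.* Put $M:=\bigcup_\alpha M_\alpha$ and $X:=M$, so that $|X|\le\aleph_1$. Let $B$ be the sum of $\omega$ copies of every $M_\alpha$, and let $A$ be the sum of $B$ and $M$. Label each point by the element of $M$ that it copies. For each label $\xi$, choose $a_\xi=b_\xi$ in $B$.

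This pair is $\Lambda$-balanced. Given $\bar Y$, closing under Skolem functions yields an $\alpha$ with $(M_\alpha,\bar Y)\preccurlyeq(M,\bar Y)$. Since $B$ contains infinitely many copies of $M_\alpha$, the coloured summands of $A$ and $B$ can be matched into elementarily equivalent pairs. We can match the summand of $a_\xi$ with itself. Hence $(A,g^{-1}\bar Y,a_\xi)\equiv(B,h^{-1}\bar Y,b_\xi)$.

For limit $\delta$, form a countable substructure of the pair by keeping the copies of $M_\gamma$ for $\gamma<\delta$, and cutting both $M$ and $X$ down to $M_\delta$. These substructures form a continuous chain whose union is the whole pair, so one of them is elementary. In that one, the colouring of the claim makes $\theta$ true on the $A$-side and false on the $B$-side, by additivity. This contradicts Lemma 13. □

Negating an operator does not change what the language can express. So a ∀-additive member of such a $\Lambda$ is equivalent to a ∀∃ sentence. As a consequence, the limit assumption need not be postulated.

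**Corollary 15.** Suppose that $\Lambda$ has a structural bisimulation. Every ∀-additive normal operator in $\Lambda$ has a Kripke semantics. Every ∀-additive conditional in $\Lambda$ satisfies the limit assumption throughout $\mathcal K$.

*Proof.* We must show that the filter $\mathcal F$ given by the operator, or by a condition $C$, contains its intersection $I$. That intersection is uniformly definable as $\{z\mid M\setminus\{z\}\notin\mathcal F\}$. The statement is therefore first-order, and we may assume that $M$ is countable.

Give $\wp(M)$ the product topology. Having a ∀∃ definition, $\mathcal F$ is a $G_\delta$ set. It is dense in $\Omega:=\{D\mid I\subseteq D\subseteq M\}$, since it contains every cofinite member of $\Omega$. The map $D\mapsto I\cup(M\setminus D)$ is a homeomorphism of $\Omega$. By the Baire category theorem, some $D$ and its image both lie in $\mathcal F$. Their intersection is $I$. □

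Together with Theorem 11, this proves part 1 of Theorem 9.

**Corollary 16.** Over the class of all preorders, no set of operators containing the Lewis–Burgess conditional has a structural bisimulation.

*Proof.* In a descending chain $M=\{u_0>u_1>\cdots\}$, we have $M\Rightarrow E$ iff $E$ is cofinite. So the limit assumption fails. □

On well-founded preorders this conditional coincides with conditional belief, so Theorem 11 applies there. On uniform models it is definable from knowledge and safe belief [5]. Either constraint on the models thus helps, whereas adding operators alone does not.

## 5 From bisimulations to plausibility orders

We now prove the remaining parts of Theorem 9, together with Theorem 10. Fix an ∃-additive monotone operator $\theta$ or a ∀-additive conditional. We treat two situations at once:

- the operator has an exact notion, and $\mathcal D$ is the class of countable members of $\mathcal K$;
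- the operator has a finitely exact notion, and $\mathcal D$ is the class of finite members of $\mathcal K$.

In either situation, a conditional satisfies the limit assumption on $\mathcal D$.

### 5.1 Definable bases

For $M\in\mathcal K$ and $y\in M$, define a family $F(M,y)$ of subsets of $M$. In the monotone case it consists of the sets satisfying $\theta$, and $y$ is idle. In the conditional case,
$$D\in F(M,y)\quad\text{iff}\quad y\in f\big((M\setminus D)\cup\{y\}\big).$$
Membership in $F(M,y)$ is first-order. The family is closed under supersets, by Fact 5 in the conditional case. In that case it is also irrelevant whether $y\in D$, and
$$y\in f(C)\quad\text{iff}\quad y\in C\text{ and }M\setminus C\in F(M,y).\tag{1}$$

**Theorem 17.** Under these assumptions, there is a $\tau$-formula $\rho(y,\bar b,z)$ such that, for all $M\in\mathcal D$ and $y\in M$, every member of $F(M,y)$ includes a member of the form $\rho(y,\bar b,M)$.

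*Proof.* It suffices to find finitely many formulas that together have this property. They can be merged by using equalities among extra parameters to select one. In a one-element structure, let $\rho$ define $\emptyset$ if $\emptyset\in F(M,y)$, and $M$ otherwise.

Call a non-empty family of pairwise disjoint sets *critical* for $(M,y)$ if its union lies in $F(M,y)$, but ceases to do so when any one set is omitted. Merging members of a critical family leaves it critical. In the conditional case we may assume that no member contains $y$.

**Case A.** *For some $n\ge2$, no structure in $\mathcal D$ has a critical family of size $n$.*

Every minimal finite member of $F(M,y)$ then has fewer than $n$ elements. Such sets are defined with parameters by finitely many formulas. So it is enough to show that each $D\in F(M,y)$ has a finite subset in $F(M,y)$.

Suppose not. Then we are in the exact situation, and Theorem 14 shows that $F(M,y)\cap\wp(D)$ is an $F_\sigma$ subset of $\wp(D)$. It omits the dense collection of finite sets, so it is meagre. For $i<n$, the map $n^D\to\wp(D)$ sending $p$ to $D\setminus p^{-1}(i)$ is continuous and open. Preimages of meagre sets under these maps are therefore meagre. Hence some $p$ has $D\setminus p^{-1}(i)\notin F(M,y)$ for all $i$. Its fibres form a critical family of size $n$, a contradiction.

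**Case B.** *Structures in $\mathcal D$ have critical families of every positive finite size.*

In the exact situation, compactness and Löwenheim–Skolem also give a countable structure with a critical family of size $\aleph_0$.

*The labelled pairs.* Consider $M\in\mathcal D$ and $y\in M$ such that $F(M,y)$ is non-empty and does not contain $\emptyset$. Put $X:=M\cup\{*\}$. Let $B$ be the sum of the labelled *pieces* listed below. Let $A$ be the sum of $B$ and $M$, with the identity labelling on $M$.

In the monotone case there is one piece for each $D\in F(M,y)$. It is a structure in $\mathcal D$ with a critical family $(D_d)_{d\in D}$. Points of $D_d$ get label $d$, and all other points get label $*$.

In the conditional case there are three kinds of pieces.

1. For each $D\in F(M,y)$ with $y\notin D$, take $N\in\mathcal D$ and a critical family $(D_d)_{d\in D}$ for some $(N,y')$. Label $y'$ by $y$, the points of $D_d$ by $d$, and the rest by $*$.
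2. For each $\xi\in X\setminus\{y\}$, take $M$ with $y$ labelled by $\xi$ and every other point by itself.
3. For each $z\in M\setminus\{y\}$, take $M$ with $y$ and $z$ labelled by themselves and every other point by $*$.

The piece for $D=M$, respectively $D=M\setminus\{y\}$, uses every label in $M$. So the two labellings have the same range. In the finite situation the whole pair is finite.

*The pairs are balanced.* In the monotone case, if $M\models\theta(Y\cap M)$, then $\theta(h^{-1}Y)$ holds in the piece for $Y\cap M$. Additivity gives balance.

In the conditional case, let $Y\subseteq X$ and $z\in f(Y\cap M)$. By additivity and the limit assumption, it suffices to find a piece in which $f(h^{-1}Y)$ contains a point labelled $z$.

- If $z=y$, use the piece of the first kind for $M\setminus Y$, and apply (1).
- If $z\ne y$ and some $\xi\ne y$ satisfies $\xi\in Y\Leftrightarrow y\in Y$, use the piece of the second kind for $\xi$. There $h^{-1}Y=Y\cap M$.
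- Otherwise, since $z\in Y$, we must have $Y=X\setminus\{y\}$. Use the piece of the third kind for $z$. Again $h^{-1}Y=Y\cap M$.

*A first-order property of the pairs.* Add sorts for $M$ and for the index set of the pieces $N_i$, with the evident maps and with constants $y$ and $*$. Let $L_i$ be the set of labels from $M$ occurring in $N_i$, leaving out $y$ in the conditional case. Preimages below are taken inside $N_i$.

In the monotone case, call every index *active* and ignore $y_i$. In the conditional case each piece has at most one point $y_i$ labelled $y$. Call $i$ *active* if $y_i$ exists and $h^{-1}L_i\in F(N_i,y_i)$. Every active $i$ satisfies
$$L_i\in F(M,y),\qquad h^{-1}(L_i\setminus\{\xi\})\notin F(N_i,y_i)\ \text{ for all }\xi\in L_i.\tag{2}$$
For pieces built from critical families, this holds by construction. Pieces of the second kind are not active. An active piece of the third kind has $L_i=\{z\}\in F(M,y)$, while $\emptyset\notin F(M,y)$.

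Let $\mathcal C$ be the class of all these pairs. In every model of $\mathrm{Th}(\mathcal C)$, the structures $M$ and $N_i$ belong to $\mathcal K$, the structures $A$ and $B$ are the corresponding sums, and (2) holds. In the conditional case, each piece still has at most one point labelled $y$.

**Claim.** In every model of $\mathrm{Th}(\mathcal C)$, each $D\in F(M,y)$ includes $L_i$ for some active $i$.

By Lemma 13 the model is balanced. In the monotone case, take $Y=D$. Then $\theta$ holds in $M$, hence in $A$, hence in $B$. So $h^{-1}D$ satisfies $\theta$ in some $N_i$.

In the conditional case, assume $y\notin D$, and consider the label sets $X\setminus D$ and $X\setminus\{y\}$. The conditional between them fails in $M$, hence in $A$, in $B$, and in some $N_i$. Its consequent cannot be all of $N_i$, so $y_i$ exists and lies in $f(h^{-1}(X\setminus D))$. By (1), $h^{-1}D\in F(N_i,y_i)$. Since $h^{-1}D\subseteq h^{-1}L_i$, the index $i$ is active.

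In both cases, a label $\xi\in L_i\setminus D$ would give $h^{-1}D\subseteq h^{-1}(L_i\setminus\{\xi\})$, contrary to (2). This proves the claim.

*Eliminating the extra sorts.* This last step is a one-sided relative of the Chang–Makkai theorem [7]; see also the parameter collection theorem of [4].

Suppose that no finite set of formulas suffices. By compactness there are a countable $\mathcal Q\models\mathrm{Th}(\mathcal C)$ and a set $D\in F(M,y)$ in it such that no subset of $D$ that is $\tau$-definable with parameters lies in $F(M,y)$. The finite parts of this requirement are met within $\mathcal C$, because we can always include the formula defining $\emptyset$.

Let $i$ be active and let $u$ be a new constant of sort $M$. Consider the theories
$$\mathrm{ElDiag}(\mathcal Q)\cup\{u\in L_i\}\qquad\text{and}\qquad\mathrm{ElDiag}(M,D)\cup\{u\notin D\}.$$
If they were jointly inconsistent, interpolation would give a $\tau$-formula $\psi$, with parameters in $M$, such that $L_i\subseteq\psi(M)\subseteq D$. By (2), $\psi(M)\in F(M,y)$, contrary to the choice of $D$. So there are countable $\mathcal Q'\succcurlyeq\mathcal Q$ and $(M',D')\succcurlyeq(M,D)$, where $M'$ is the $M$-sort of $\mathcal Q'$, in which $L_i\not\subseteq D'$.

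The requirement on $D$ is inherited by $D'$. Repeat the step $\omega$ times, eventually treating every active index that appears. The union is a model of $\mathrm{Th}(\mathcal C)$ with a member of $F(M,y)$ that includes no active $L_i$. This contradicts the claim. □

### 5.2 Recovering the order

*Proof of Theorem 9, parts 2 and 3, and of Theorem 10.* Sufficiency is Theorem 11. For necessity, take $\rho$ from Theorem 17. Its property is a first-order statement about $(M,y,D)$. So in the exact situation it extends from $\mathcal D$ to all of $\mathcal K$. Let $\gamma(y,\bar b)$ say that $\rho(y,\bar b,M)\in F(M,y)$.

In the monotone case, $\gamma$ and $\rho$ give a neighbourhood semantics, with $y$ as an extra parameter. In the conditional case, (1) becomes
$$y\in f(C)\quad\text{iff}\quad y\in C\text{ and }\exists\bar b\,\big(\gamma(y,\bar b)\wedge\rho(y,\bar b,M)\cap C=\emptyset\big).\tag{3}$$
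Let $S$ consist of all tuples $(y,\bar b)$. Put $t\lhd s$ iff either $\rho(s,t_1)$, or $t=s$ and $\neg\gamma(s)$. By (3), the points with a $C$-minimal copy are exactly those in $f(C)$. The limit assumption finishes the proof. □

Part 4 of Theorem 9 follows from part 3 and the next result.

**Theorem 18.** Suppose that a conditional satisfies the limit assumption, (3) and Cautious Monotony throughout the elementary class $\mathcal K$. Then it has a plausibility semantics whose chains have uniformly bounded finite length.

*Proof.* Cautious Monotony gives
$$f(C)\subseteq C'\subseteq C\quad\text{implies}\quad f(C')\subseteq f(C).\tag{4}$$
For $D\subseteq M$, define $D^0:=\emptyset$ and $D^{j+1}:=D^j\cup(f(M\setminus D^j)\cap D)$. Each $D^j$ is definable from $D$.

We first show that there is an $m$ such that $f(M\setminus D^m)\cap D=\emptyset$ for all $M$ and $D$. If not, compactness gives an $\omega$-saturated structure $(M,D,E')$ with
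$$E:=\bigcup_jD^j\subseteq E'\subseteq D\qquad\text{and}\qquad f(M\setminus E')\cap D\neq\emptyset.$$
Suppose that $z\in f(M\setminus E)\cap D$. By (3), some $\bar b$ satisfies $\gamma(z,\bar b)$ and $\rho(z,\bar b,M)\subseteq E$. By saturation, $\rho(z,\bar b,M)\subseteq D^j$ for some $j$. Then $z\in f(M\setminus D^j)\cap D\subseteq E$, which is absurd. Hence
$$f(M\setminus E)\subseteq M\setminus D\subseteq M\setminus E'\subseteq M\setminus E.$$
Now (4) gives $f(M\setminus E')\subseteq M\setminus D$, a contradiction. So $m$ exists.

Consider a tuple $(y,\bar b)$ satisfying $\gamma$, with $y\notin D:=\rho(y,\bar b,M)$. By (3), $y\in f(M\setminus D)$. By (4) and the choice of $m$, also $y\in f(M\setminus D^m)$. Give $y$ rank $m$, and give the elements of $D^{j+1}\setminus D^j$ rank $j$, for $j<m$. A point of rank $j$ then lies in $f(M\setminus D^j)$, and the points of smaller rank are exactly those of $D^j$.

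As copies, take all $(z,y,\bar b)$ with $(y,\bar b)$ as above and $z\in D^m\cup\{y\}$. Compare two copies only when they share $(y,\bar b)$, and then by strict order of rank. This is a definable strict partial order whose chains have at most $m+1$ elements.

If a copy of $z$ of rank $j$ is $C$-minimal, then $z\in C\subseteq M\setminus D^j$. So $z\in f(C)$ by Fact 5. Conversely, if $y\in f(C)$ and $\bar b$ is as in (3), then $(y,y,\bar b)$ is $C$-minimal. □

Theorem 10 gives a simple counting test for the non-existence of structural bisimulations.

**Corollary 19.** Joint defeat has no finitely exact structural notion, although it has a ∀∃ definition.

*Proof.* Take points $y,u_1,v_1,\dots,u_n,v_n$, with $R$ consisting of the triples $(y,u_i,v_i)$. Then $F(M,y)$ has $2^n$ minimal members. In a preferential semantics, each of them equals $\{t_1\mid t\lhd s\}$ for some copy $s$ of $y$. But there are at most $(2n+1)^k$ copies, with $k$ fixed. □

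## 6 Dropping additivity

One might hope to replace additivity by a more careful syntactic analysis. We show that no criterion of that kind can be proved in ZFC, even for monotone operators.

Let $\tau$ consist of a unary $U$ and a ternary $R$, and write $R_{ab}:=\{z\mid R(a,b,z)\}$. Let the finite theory $T$ say that

- each $R_{ab}$ is non-empty;
- for each $a$, the sets $R_{ab}$ form a chain, and so generate a proper filter $\mathcal F_a$;
- the filters $\mathcal F_a$ form a chain, and so their union $\mathcal F$ is a proper filter.

Let $\theta_0(P)$ say that $P\in\mathcal F$ if $U\neq\emptyset$, and that $M\setminus P\notin\mathcal F$ if $U=\emptyset$. This monotone operator expresses either belief or its dual. We call the two cases its *modes*.

**Theorem 20.** Under the continuum hypothesis, $\theta_0$ has no structural bisimulation. In the extension of $L$ by $\aleph_2$ Cohen reals, it has one.

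*Proof.* Assume CH. The standard construction of a P-point [14] gives an ultrafilter $\mathcal U$ on $\omega$ generated by the cofinite sets and a sequence $(T_\alpha)_{\alpha<\omega_1}$ that decreases modulo finite sets. Fix a surjection $g:\omega_1\to\omega$ and put
$$R_{\alpha b}:=g^{-1}\big(T_\alpha\setminus\{0,\dots,g(b)\}\big).$$
Let $A$ and $B$ be this structure in the two modes, both labelled by $g$, and add the identity map between them. The pair is balanced, since on both sides $\theta_0(g^{-1}Y)$ holds iff $Y\in\mathcal U$.

Take a countable elementary substructure containing all labels. There the image of $\mathcal F$ on $\omega$ is a countably generated proper filter containing the cofinite sets. It is not an ultrafilter, so for some $Y$ it contains neither $Y$ nor its complement. This $Y$ violates balance. By Lemma 13, there is no exact notion.

Now work in the Cohen extension.

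**Claim.** An ultrafilter that is the union of a chain of filters, each generated by a chain, is principal.

There are no measurable cardinals in this model [14]. So a non-principal counterexample would have a non-principal image $\mathcal U$ on $\omega$, which has the same form. A filter on $\omega$ generated by a chain is countably generated. Hence $\mathcal U$ is an increasing union of $\lambda$ countably generated filters, where $\lambda$ is $1$ or regular. We use two standard facts: every subset of $\omega$ lies in the extension by countably many of the Cohen reals, and each remaining Cohen real splits it if it is infinite.

If $\lambda\le\omega_1$, then $\mathcal U$ has a base of size at most $\aleph_1$. Some Cohen real splits every member of this base, which is impossible. If $\lambda\ge\omega_2$, take $\aleph_1$ of the Cohen reals, replacing each by its complement where needed to make it a member of $\mathcal U$. They all lie in one filter of the chain. So uncountably many of them include one fixed infinite set, which is again impossible. This proves the claim.

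Let $\beta$ contain the clauses for $\sim$, and require the following whenever $wZw'$.

- If the modes agree, then (N) and its mirror image hold for the sets $R_{ab}$.
- If the modes differ, then there are $v\in[w]$ and $v'\in[w']$ with $vZv'$ such that $Z^{-1}[v']\cap[w]$ and $Z[v]\cap[w']$ belong to the filters at $w$ and $w'$, respectively.

For soundness, let $C,C'$ be coherent. If the modes agree, apply the argument of Theorem 11 to these sets or to their complements. If the modes differ and $v\in C$, then $C\cap[w]$ and $C'\cap[w']$ belong to their filters, so $\theta_0$ holds on both sides. If $v\notin C$, their complements do, so $\theta_0$ fails on both sides.

For exactness, let $Z$ be $\mathcal L_\infty$-equivalence and let $wZw'$. Let $X$ be the set of equivalence classes in the two models, and let $\mathcal G,\mathcal G'$ be the images on $X$ of the filters at $w,w'$. Every subset of $X$ is defined by an infinitary formula. If the modes agree, it follows that $\mathcal G=\mathcal G'$, which gives (N) and its mirror image.

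If the modes differ, it follows that $Y\in\mathcal G$ iff $X\setminus Y\notin\mathcal G'$. As both are proper filters, they are the same ultrafilter. By the claim, it is generated by a single class. This class meets both $[w]$ and $[w']$, and so supplies $v$ and $v'$. □

The model $L$ satisfies CH and has the same natural numbers as its Cohen extension. So if ZFC is consistent, it proves no arithmetical condition on finite $T$ and $\theta$ to be equivalent to the existence of a structural bisimulation. In particular, it proves no criterion of the form "$\theta$ is equivalent over $T$ to a formula in a given decidable class". The criteria of Theorem 9 have exactly this form.

## 7 Conclusion

For additive first-order operators over elementary classes, we have shown that structural bisimulations single out three familiar kinds of semantics: accessibility relations for normal operators, neighbourhoods for monotone ones, and preference relations for conditionals. In the last case the limit assumption comes out as a consequence, and Cautious Monotony yields a well-founded plausibility order. For arbitrary ∃-additive operators, an ∃∀ definition is necessary however far the language is enlarged. Without additivity, ZFC does not always decide the question.

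Several problems remain. We have no exact criterion for additive operators outside the three families of Theorem 9. We do not know whether a conditional such as joint defeat, which passes the test of Theorem 14 but fails that of Theorem 10, can be rescued by adding operators. Finally, our necessity proofs use compactness. They do not cover notions that are required to be sound only on a non-elementary class, such as the well-founded or the finite models.

## References

[1] M. B. Andersen, T. Bolander, H. van Ditmarsch and M. H. Jensen. Bisimulation and expressivity for conditional belief, degrees of belief, and safe belief. *Synthese* 194, 2017.

[2] A. Baltag and G. Cinà. Bisimulation for conditional modalities. *Studia Logica* 106, 2018.

[3] J. Barwise and L. Moss. *Vicious Circles*. CSLI, 1996.

[4] M. Benedikt, C. Pradic and C. Wernhard. Synthesizing nested relational queries from implicit specifications: via model theory and via proof theory. arXiv:2212.03085.

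[5] C. Boutilier. Conditional logics of normality: a modal approach. *Artificial Intelligence* 68, 1994.

[6] J. P. Burgess. Quick completeness proofs for some logics of conditionals. *Notre Dame Journal of Formal Logic* 22, 1981.

[7] C. C. Chang and H. J. Keisler. *Model Theory*, third edition. North-Holland, 1990.

[8] L. Demey. Some remarks on the model theory of epistemic plausibility models. arXiv:1003.2790, 2010.

[9] Y. Ding and Y. Yang. A general theory of propositional modal bundled modalities. arXiv:2603.26268, 2026.

[10] S. Feferman. Lectures on proof theory. In *Proceedings of the Summer School in Logic, Leeds 1967*. Springer, 1968.

[11] S. Feferman and R. L. Vaught. The first order properties of products of algebraic systems. *Fundamenta Mathematicae* 47, 1959.

[12] H. H. Hansen, C. Kupke and E. Pacuit. Neighbourhood structures: bisimilarity and basic model theory. *Logical Methods in Computer Science* 5(2), 2009.

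[13] J. Härtter and M. Otto. A class of generalised quantifiers for k-variable logics. arXiv:2602.01216, 2026.

[14] T. Jech. *Set Theory*, third edition. Springer, 2003.

[15] S. Kraus, D. Lehmann and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence* 44, 1990.

[16] N. Kurtonina and M. de Rijke. Bisimulations for temporal logic. *Journal of Logic, Language and Information* 6, 1997.

[17] D. Lewis. Ordering semantics and premise semantics for counterfactuals. *Journal of Philosophical Logic* 10, 1981.

[18] E. Pacuit. *Neighborhood Semantics for Modal Logic*. Springer, 2017.

[19] K. Schlechta. Some results on classical preferential models. *Journal of Logic and Computation* 2, 1992.

[20] Z. Zhu and R. Zhang. An algebraic characterization of equivalent preferential models. *Journal of Symbolic Logic* 72, 2007.
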